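# A Short Proof of Bayesian Consistency for Auxiliary Likelihood-Based Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the consistency theorem of Martin *et al.* (2019) for approximate Bayesian computation (ABC) in state space models. It rests on a one-line inequality: the posterior mass of distant parameters, multiplied by the prior mass of nearby ones, is at most the probability that the accept/reject step makes a mistake. No likelihood theory for state space models, uniform convergence, or lower bound on the acceptance probability is needed. The original condition on the tolerance is retained, and a finite-sample bound is obtained. One hypothesis, that the prior places enough mass near the truth, has to be made precise. Under the published assumptions the required mass is present at almost every true value, and at every true value where mild smoothness holds. A counterexample shows that the published statement can be false at the remaining values.

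## 1 Introduction

Approximate Bayesian computation (ABC) permits inference in models that can be simulated but whose likelihoods cannot be evaluated. A draw from the prior is kept when the data it generates resemble the observed data, as judged by a summary statistic. Following the principle of indirect inference (Gouriéroux *et al.*, 1993), Drovandi *et al.* (2011) take as the summary the maximum likelihood estimator (MLE) of a tractable auxiliary model.

Martin *et al.* (2019) develop this approach for state space models (SSMs), and their Theorem 1 asserts that the resulting posterior is Bayesian consistent. As outlined in their Remarks 1 and 2, the argument draws on the theory of Douc and Moulines (2012) for misspecified SSMs, on uniform convergence of the simulated auxiliary MLE, and on a decomposition of the posterior.

The most direct earlier argument known to us is that of Frazier *et al.* (2018, Theorem 1), for generic summaries under an explicit prior mass condition. It restricts the observed data to a high-probability event, and there bounds the numerator of the ABC posterior from above and its denominator from below. The last step uses an additional condition on the constant in the deviation bound for the summaries. The same plan is followed, in other settings, by Bernton *et al.* (2019) and Nguyen (2026).

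We replace these steps by one inequality that holds for every observed sample. It is linear in the acceptance probabilities, so it can be averaged over the data, after which a union bound completes the proof. The triangle inequalities that we use are those of Frazier *et al.* (2018). The general idea of bounding expected posterior mass through error probabilities and prior mass goes back to Schwartz (1965) and Le Cam (1973); see Ghosal and van der Vaart (2017, Chapter 6). Here the accept/reject step itself plays the part of the test.

One qualification is unavoidable. To ensure sufficient prior mass, Martin *et al.* assume only that the prior density is positive at the true value. Read literally, this is too weak, and their theorem is then false. We prove the theorem, with its original tolerance condition, at every true value that satisfies the prior mass condition (M) below. We also show that (M) is automatic outside a null set of true values, and that this null set cannot be removed.

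Section 2 sets out the framework, and Section 3 presents the consistency results. Section 4 gives the counterexample and Section 5 concludes. All proofs are in the Appendix, where Section A.1 contains the whole proof of the consistency theorem.

## 2 ABC in state space models: Setting and notation

### 2.1 The true and auxiliary models

The data $\mathbf y=(y_1,\dots,y_T)'$ come from an SSM with latent state $x_t$ and parameter $\phi\in\Phi\subset\mathbb R^{d_\phi}$. We write $P^\phi$ for the law of a sample of size $T$, $\Pi$ for the prior, $\phi_0$ for the true value, and $\mathbb E$ for expectation over $\mathbf y\sim P^{\phi_0}$.

The auxiliary SSM has parameter $\beta\in\mathcal B\subset\mathbb R^{d_\beta}$, with $d_\beta\ge d_\phi$. Its transition density is $q_\beta(x,x')$, its measurement density is $g_\beta(y,x)$, and its log-likelihood is $L_a$. The summary statistic is a measurable maximizer
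$$\widehat\beta(\mathbf y)=\arg\max_{\beta\in\mathcal B}L_a(\mathbf y;\beta).$$

### 2.2 The ABC posterior

Independently of $\mathbf y$, draw $\phi\sim\Pi$ and then $\mathbf z\sim P^\phi$. Given a tolerance $\varepsilon>0$ and a positive definite matrix $\Omega$, the draw is accepted if
$$\|\widehat\beta(\mathbf z)-\widehat\beta(\mathbf y)\|_\Omega\le\varepsilon,\qquad\text{where }\|s\|_\Omega=\sqrt{s'\Omega s}.$$
With $\|\cdot\|$ the Euclidean norm, we fix $\lambda\ge1$ such that
$$\lambda^{-1}\|s\|\le\|s\|_\Omega\le\lambda\|s\|\quad\text{for all }s. \tag{1}$$

Let $a(\phi)\in[0,1]$ be the probability of acceptance given $\phi$ and $\mathbf y$. The ABC posterior is
$$\Pi_\varepsilon(A\mid\mathbf y)=\frac{\int_A a\,d\Pi}{\int_\Phi a\,d\Pi}. \tag{2}$$
If the denominator vanishes, any fixed probability measure may be used instead. Bayesian consistency along tolerances $\varepsilon_T$ means that, as $T\to\infty$,
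$$\Pi_{\varepsilon_T}(A_\delta\mid\mathbf y)=o_P(1)\quad\text{for every }\delta>0,\qquad A_\delta=\{\phi\in\Phi:\|\phi-\phi_0\|>\delta\}. \tag{3}$$
Any metric that induces the usual topology on $\Phi$ gives the same notion.

## 3 Auxiliary likelihood-based ABC: Theory

### 3.1 Consistency from a single inequality

The intuition is as follows. The simulated summary estimates a limit $b(\phi)$, and the observed summary estimates $\beta_0=b(\phi_0)$. Call a draw *near* if $b(\phi)$ lies well within the tolerance of $\beta_0$, and *far* if it lies well outside. The algorithm makes a *mistake* if it accepts a far draw or rejects a near one. For every $\mathbf y$,
$$\Pi(\text{near})\;\Pi_\varepsilon(\text{far}\mid\mathbf y)\le\Pr(\text{mistake}\mid\mathbf y).$$
A mistake requires one of the two summaries to miss its limit by a fixed fraction of the tolerance, which is unlikely.

We now list the hypotheses of Martin *et al.* (2019), keeping their labels.

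**Assumption A:**

**(A1)** $\Phi$ and $\mathcal B$ are compact.

**(A2)** Under each $\phi$, the process $(z_t,x_t)$ is stationary and ergodic, and starts from its stationary law.

**(A3)** As a function of $(x,x',\beta)$, the density $q_\beta(x,x')$ is positive, continuous and bounded.

**(A4)** As a function of $(y,x,\beta)$, the density $g_\beta(y,x)$ is positive and continuous. For each $\beta$, the ratio $g_\beta(y,x)/\sup_{x'}g_\beta(y,x')$ tends to zero as $|x|\to\infty$, uniformly for $y$ in compact sets. Under each $\phi$, both $\ln^+\sup_{\beta,x}g_\beta(z_0,x)$ and $\ln^-\inf_{\beta,\,x\in\mathcal D}g_\beta(z_0,x)$ are integrable, for some compact set $\mathcal D$.

**(A5)** Under each $\phi$, the probability limit of $L_a(\mathbf z;\beta)/T$ has a unique maximizer $b(\phi)$. We put $\beta_0=b(\phi_0)$.

**Assumption I:**

**(I1)** $\Pi$ has a Lebesgue density $p$, with $p(\phi_0)>0$.

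**(I2)** $b$ is continuous, and $b(\phi)=\beta_0$ only for $\phi=\phi_0$.

**(I3)** There are constants $\kappa,u_0>0$, a sequence $v_T\to\infty$ and a finite, $\Pi$-integrable function $C$ such that, for all $\phi\in\Phi$ and $0<u<u_0v_T$,
$$P^\phi\big[\|\widehat\beta(\mathbf z)-b(\phi)\|>u\big]\le C(\phi)\,(uv_T)^{-\kappa}.$$

Their Theorem 1 asserts that Assumptions A and I imply (3) whenever
$$\varepsilon_T\to0\qquad\text{and}\qquad\varepsilon_T^{d_\beta+\kappa}v_T^\kappa\to\infty. \tag{4}$$

**Remark 1:** The stated purpose of (I1) is to put sufficient prior mass near the truth. ABC measures nearness through $b$, so the relevant quantity is
$$m(r)=\Pi\{\phi:\|b(\phi)-\beta_0\|\le r\}.$$
The amount of mass that corresponds to the exponent in (4) is
$$\liminf_{r\downarrow0}\;r^{-d_\beta}m(r)>0. \tag{M}$$
This is the local form of Assumption 2 of Frazier *et al.* (2018), with exponent $d_\beta$. Section 3.2 relates it to (I1).

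**Theorem 1.** *Let (A1), (I2) and (I3) hold, let $\Omega$ be positive definite, and put $K=C(\phi_0)+\int_\Phi C\,d\Pi$.*

*(i) For every $T$ and every $0<\varepsilon<u_0v_T$,*
$$m\Big(\frac{\varepsilon}{3\lambda}\Big)\;\mathbb E\,\Pi_\varepsilon\big(\|b(\phi)-\beta_0\|>2\lambda\varepsilon\;\big|\;\mathbf y\big)\le K\Big(\frac{3\lambda}{\varepsilon v_T}\Big)^{\kappa}. \tag{5}$$

*(ii) If (M) holds and $\varepsilon_T$ satisfies (4), then $\mathbb E\,\Pi_{\varepsilon_T}(A_\delta\mid\mathbf y)\to0$ for every $\delta>0$. In particular, (3) holds.*

**Remark 2:** Conditions (A2)–(A4) play no part, and (A5) serves only to define $b$. The observed summary needs no separate treatment, because (I3) applies at $\phi_0$. Frazier *et al.* (2018), who allow other tolerances and deviation bounds, require $C$ to be bounded near the truth or to have a prior moment of order above one. Here, as in Martin *et al.*, integrability is all that is assumed.

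**Remark 3:** In a footnote to their theorem, Martin *et al.* allow an estimated matrix $\widehat\Omega(\mathbf y)$ with a positive definite probability limit. This case is also covered. The proof uses $\Omega$ only through (1), so $\Omega$ may depend on $\mathbf y$. For a large fixed $\lambda$, the matrix $\widehat\Omega(\mathbf y)$ satisfies (1) with probability tending to one. Replacing it by the identity on the complementary event does not affect (3).

### 3.2 The prior mass condition

Condition (M) can fail only at exceptional true values.

**Proposition 1.** *Let (A1) hold and let $b$ be continuous.*

*(i) Condition (M) holds at every interior point $\phi_0$ of $\Phi$ near which $\Pi$ has a density bounded away from zero and $\|b(\phi)-b(\phi_0)\|\le L\|\phi-\phi_0\|$ for some $L>0$.*

*(ii) With no further assumption, (M) holds for $\Pi$-almost every $\phi_0$.*

Part (i) applies under (I1) at any interior point where $p$ is continuous and $b$ is differentiable. Part (ii) is a classical property of measures on Euclidean space (see, for example, Devroye, 1981), and we include a proof for completeness. A $\Pi$-null subset of $\{p>0\}$ has Lebesgue measure zero, so part (ii) and Theorem 1 give the following result under the published hypotheses alone.

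**Corollary 1.** *There is a set of Lebesgue measure zero, depending only on $p$ and $b$, such that for every $\phi_0$ outside it, Assumptions A and I imply (3) for all positive definite $\Omega$ and all tolerances satisfying (4).*

**Remark 4:** For summaries constrained only by (I3), condition (M) is also necessary. If (A1), (I1) and (I2) hold but (M) fails, then there are summary distributions satisfying (I3), and tolerances satisfying (4), for which (3) fails. The construction is in Section A.4.

## 4 An exceptional true value: A case study

We now show that the state space structure in Assumption A does not remove the null set in Corollary 1. Let $\Phi=[-1,1]$, with the uniform prior and $\phi_0=0$. The true model is
$$y_t=\phi^{1/15}+h(\phi)x_t+w_t,\qquad x_t=\xi_t, \tag{6}$$
where the real root is taken and $h(\phi)=\max\{|\phi|-1/2,\,0\}$. The $w_t$ are standard normal, the $\xi_t$ are Student $t$ with three degrees of freedom, and all are independent. The auxiliary model is
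$$y_t=\beta+x_t+\epsilon_t,\qquad x_t=e_t,\qquad\beta\in\mathcal B=[-2,2], \tag{7}$$
with independent standard normal errors and initial state. We take $\Omega=1$.

**Proposition 2.** *The models (6) and (7) satisfy Assumptions A and I, with $\kappa=2$ and $v_T=\sqrt T$, and $\varepsilon_T=T^{-1/4}$ satisfies (4). Nevertheless, $\Pi_{\varepsilon_T}(A_{1/2}\mid\mathbf y)\to1$ in probability.*

Here $b(\phi)=\phi^{1/15}$, so that $m(r)=r^{15}$ for $r\le1$. Near draws are so rare that they are outnumbered by far draws accepted because of one extreme observation, the familiar single-large-jump effect for heavy tails.

Uniform convergence of the summaries does not prevent this. If the same errors are used for all $\phi$, then
$$\sup_\phi|\widehat\beta(\mathbf z(\phi))-b(\phi)|\le|\bar\xi|/2+|\bar w|\to0$$
almost surely, where bars denote sample means.

## 5 Conclusions and discussion

Consistency of auxiliary likelihood-based ABC follows from comparing the probability of a mistaken accept/reject decision with the prior mass of near draws. The former is at most of order $(\varepsilon_Tv_T)^{-\kappa}$, and the latter is at least of order $\varepsilon_T^{d_\beta}$. The rate condition in (4) says exactly that the ratio of these two orders vanishes. The state space structure matters only when the assumptions are verified for a particular model. We have not considered the score-based variant in Theorem 2 of Martin *et al.* (2019), which has different hypotheses.

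## Appendix: Proofs

### A.1 Proof of Theorem 1

(i) Put $u=\varepsilon/(3\lambda)$, and define the near and far sets
$$N=\{\phi:\|b(\phi)-\beta_0\|\le u\},\qquad F=\{\phi:\|b(\phi)-\beta_0\|>2\lambda\varepsilon\}.$$
Let $\rho=\Pi_\varepsilon(F\mid\mathbf y)$. Since $\rho\int_\Phi a\,d\Pi=\int_Fa\,d\Pi$ and $\rho\le1$, we have, for every $\mathbf y$,
$$\rho\,\Pi(N)=\rho\int_Na\,d\Pi+\rho\int_N(1-a)\,d\Pi\;\le\;\int_Fa\,d\Pi+\int_N(1-a)\,d\Pi.$$
Averaging over $\mathbf y$, and writing $\Pr$ for the joint law of $(\mathbf y,\phi,\mathbf z)$, gives
$$m(u)\,\mathbb E\rho\le\Pr\big[\phi\in F\text{ and is accepted, or }\phi\in N\text{ and is rejected}\big]. \tag{8}$$

Suppose that $\|\widehat\beta(\mathbf y)-\beta_0\|\le u$ and $\|\widehat\beta(\mathbf z)-b(\phi)\|\le u$. By (1) and the triangle inequality:

- a draw in $N$ has $\|\widehat\beta(\mathbf z)-\widehat\beta(\mathbf y)\|_\Omega\le3\lambda u=\varepsilon$, and so is accepted;
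- an accepted draw has $\|b(\phi)-\beta_0\|\le\lambda\varepsilon+2u\le2\lambda\varepsilon$, and so is not in $F$.

The event in (8) therefore requires one of the two estimation errors to exceed $u$. By (I3), this has probability at most $K(uv_T)^{-\kappa}$, which proves (5).

(ii) By (I2) and compactness of $\Phi$, the function $\|b(\phi)-\beta_0\|$ is bounded away from zero on $A_\delta$. Hence, with $\varepsilon=\varepsilon_T$, we have $A_\delta\subset F$ and $\varepsilon_T<u_0v_T$ for large $T$. Then (5), (M) and (4) give
$$\mathbb E\,\Pi_{\varepsilon_T}(A_\delta\mid\mathbf y)=O\big(\varepsilon_T^{-d_\beta-\kappa}v_T^{-\kappa}\big)\to0.$$
Markov's inequality yields (3). ∎

### A.2 Proof of Proposition 1

(i) For small $r$, the set defining $m(r)$ contains the ball of radius $r/L$ about $\phi_0$. Hence $m(r)\ge c\,r^{d_\phi}\ge c\,r^{d_\beta}$ for some $c>0$.

(ii) We use the standard argument with maximal dyadic cubes. Write $d=d_\beta$, let $\mu$ be the law of $b(\phi)$ under $\Pi$, and enclose $\mathcal B$ in a half-open cube $J_0$. Let $U_n$ be the union of the dyadic subcubes $J$ of $J_0$ with $\mu(J)<\operatorname{vol}(J)/n$. The maximal such cubes are disjoint and cover $U_n$, so $\mu(U_n)\le\operatorname{vol}(J_0)/n$. For $\Pi$-almost every $\phi_0$ there is therefore an $n$ with $b(\phi_0)\notin U_n$.

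Given a small $r$, take the dyadic cube $J$ that contains $b(\phi_0)$ and has diameter in $(r/2,r]$. Then
$$m(r)\ge\mu(J)\ge\frac{\operatorname{vol}(J)}{n}\ge\frac1n\Big(\frac r{2\sqrt d}\Big)^d,$$
which gives (M). ∎

### A.3 Proof of Proposition 2

*The assumptions.* Conditions (A1) and (I1) are immediate, and (A2) holds because the pairs $(z_t,x_t)$ are i.i.d. Each $z_t$ has mean $\phi^{1/15}$ and variance $1+3h(\phi)^2\le2$.

With $f$ the standard normal density, $q_\beta(x,x')=f(x')$ and $g_\beta(y,x)=f(y-\beta-x)$. Both are positive, continuous and bounded. The ratio in (A4) equals $\exp\{-(y-\beta-x)^2/2\}$, and the last condition in (A4) holds with $\mathcal D=[-1,1]$ because $z_0$ has finite variance. This gives (A3) and (A4).

Under (7) the observations are i.i.d. $N(\beta,2)$. Thus $\widehat\beta(\mathbf z)$ is the point of $[-2,2]$ nearest to $\bar z$. Up to a term free of $\beta$, the limit of $L_a/T$ is $-(\beta-\phi^{1/15})^2/4$. This gives (A5) and (I2), with $b(\phi)=\phi^{1/15}$.

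Since $|\widehat\beta(\mathbf z)-b(\phi)|\le|\bar z-b(\phi)|$, Chebyshev's inequality gives (I3) with $C\equiv2$, $\kappa=2$ and $v_T=\sqrt T$. Finally, $\varepsilon_T^3v_T^2=T^{1/4}\to\infty$.

*The posterior.* Let $T\ge4$ and $\varepsilon=T^{-1/4}$. As $\bar y\sim N(0,1/T)$, the event $|\bar y|\le\varepsilon/2$ has probability tending to one, and we work on this event. Acceptance is then implied by $|\bar z|\le\varepsilon/2$, and it implies $|\bar z|\le3\varepsilon/2$.

If $|\phi|\le1/2$, then $\bar z=b(\phi)+\bar w$. Acceptance thus requires $|b(\phi)|\le2\varepsilon$ or $|\bar w|>\varepsilon/2$, so
$$\int_{|\phi|\le1/2}a\,d\Pi\le(2\varepsilon)^{15}+2e^{-\sqrt T/8}=O(\varepsilon^{15}). \tag{9}$$

If $|\phi|\ge3/4$, then $1/4\le h(\phi)\le1/2$. Write $\bar z=h(\phi)\xi_1/T+V$. The variable $V$ is independent of $\xi_1$, with mean in $[-1,1]$ and variance at most $2/T$. Hence $|V|\le2$ with probability at least $1/2$.

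For each such value of $V$, the inequality $|\bar z|\le\varepsilon/2$ holds when $\xi_1$ lies in a certain interval of length at least $2T\varepsilon$, contained in $[-10T,10T]$. The density of $\xi_1$ is proportional to $(3+x^2)^{-2}$, and so is at least $cT^{-4}$ there, for an absolute constant $c>0$. Thus $a(\phi)\ge c\,\varepsilon T^{-3}=c\,\varepsilon^{13}$. These values of $\phi$ have prior mass $1/4$, so
$$\int_\Phi a\,d\Pi\ge c\,\varepsilon^{13}/4. \tag{10}$$

Dividing (9) by (10) gives $\Pi_\varepsilon(|\phi|\le1/2\mid\mathbf y)=O(\varepsilon^2)\to0$. ∎

### A.4 Proof of the claim in Remark 4

Write $d=d_\beta$, $W(\phi)=\|b(\phi)-\beta_0\|$ and $D=\max_\Phi W$. As (M) fails, there are $\varepsilon_T\downarrow0$ in $(0,1]$ with $m(\varepsilon_T)\le4^{-T}\varepsilon_T^d$. Define $v_T$ by $v_T^\kappa=2^T\varepsilon_T^{-d-\kappa}$, so that (4) holds. Let the summary under $\phi$ be:

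- $\beta_0$, if $\phi=\phi_0$;
- a fixed point of $\mathbb R^d$ at distance $2\varepsilon_T$ from $\beta_0$, if $0<W(\phi)\le\varepsilon_T$;
- $\beta_0$ with probability $v_T^{-\kappa}$, and $b(\phi)$ otherwise, if $W(\phi)>\varepsilon_T$.

In the second case the estimation error is at most $3\varepsilon_T$. In the third it is at most $D$, and is nonzero with probability $v_T^{-\kappa}$. Hence (I3) holds with
$$C(\phi)=D^\kappa+3^\kappa\sum_{T\ge1}2^T\varepsilon_T^{-d}\,\mathbb I[0<W(\phi)\le\varepsilon_T].$$
This function is finite everywhere, and its prior integral is at most $D^\kappa+3^\kappa$.

With $\Omega$ the identity, the ABC posterior is the prior conditioned on $\{W>\varepsilon_T\}$. It converges in total variation to the prior, which has no atom at $\phi_0$. Thus (3) fails. ∎
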